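\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\hr}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\begin{document}
\title{Upper Curvature Complexity of Nonconvex Smooth\\ Composite Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AC-FISTA method of Liang and Monteiro seeks a stationary point of $f+h$, with $f$ smooth and $h$ convex, using stepsizes computed from upper curvatures of $f$ alone. Its complexity bound is nevertheless polynomial in the Lipschitz constant $L$ of $\nabla f$, which can be arbitrarily larger than the upper curvature. This paper determines the cost of removing that polynomial dependence. For normalized problems in dimension $n$, it shows that: i) for every convex $h$, a deterministic method finds a $\rho$-approximate stationary point with $(n\rho^{-1}\log L)^{\cO(\sqrt n)}$ evaluations of $f$ and $\nabla f$; and ii) for small $\rho$, every randomized method needs $\rho^{-\Omega(\sqrt n)}$ evaluations, already when $f$ is concave and $\log L=\cO(\sqrt n\log\rho^{-1})$. Thus the optimal exponent is of order $\sqrt n$. Both bounds apply to difference-of-convex programming. For the $\ell_1$ and nuclear norms, a thresholded proximal gradient method is shown to have polynomial complexity with no dependence on $L$.
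\end{abstract}

\section{Introduction}

The subject of this paper is the oracle complexity of the nonconvex smooth composite optimization (N-SCO) problem
\begin{equation}\label{eq:prob}
\phi_*:=\inf\{\phi(z):=f(z)+h(z): z\in\R^n\},
\end{equation}
in which $h$ is a known closed convex function and $f$ is available through its values and gradients. The goal is a pair $(y,v)$ with $v\in\nabla f(y)+\partial h(y)$ and $\|v\|\le\rho$.

Two constants describe the smoothness of $f$. One is the Lipschitz constant $L$ of $\nabla f$. The other is the upper curvature $M$, a scalar for which $f-M\|\cdot\|^2/2$ is concave. The ratio $L/M$ is large when $f$ contains a sharp concave penalty or a smoothed minimum of smooth functions. In difference-of-convex (DC) programming, $M=0$.

If $h=0$, only $M$ matters: gradient descent needs $\cO(M\Delta/\rho^2)$ iterations, where $\Delta$ is the initial gap. If $h\ne0$, a proximal gradient step from $x$ to $y$ with stepsize $1/M$ produces the residual
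\[
v=M(x-y)+\nabla f(y)-\nabla f(x).
\]
The decrease of $\phi$ controls the first term but not the difference of gradients. The standard remedy is the stepsize $1/L$, which gives the bound $\cO(L\Delta/\rho^2)$.

Liang and Monteiro \cite{LM21} proposed an accelerated method whose stepsizes depend on observed Lipschitz ratios of $\nabla f$. In AC-FISTA \cite{LM23}, they kept only the observed upper curvatures. They report large gains, in particular on matrix completion problems with $L$ well above $M$. Their convergence bound, however, still contains the Lipschitz ratios and the lower curvature. This raises a question about the problem class itself: \emph{can the upper curvature take the place of the Lipschitz constant in composite optimization, and at what cost?}

This paper answers the question up to a constant factor in the exponent. Suppose that $M$, $\Delta$ and $\|\nabla f\|$ are at most one. If $\rho$ is below an inverse polynomial in $n$ and $1/\rho\le L\le2^{1/\rho}$, we show that the optimal number $N$ of oracle calls satisfies
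\begin{equation}\label{eq:informal}
\log N=\Theta\big(\min\{\log L,\ \sqrt n\,\log(1/\rho)\}\big).
\end{equation}
The upper bound shows that, in each fixed dimension, the dependence on $L$ is polylogarithmic, uniformly over all convex $h$. The lower bound shows that no method is polynomial in $n$, $1/\rho$ and $\log L$ together.

The square root arises as follows. A convex function cannot have a large set of subgradients near many separated points. Our method therefore inspects all the places where this set is large and uses recursive local descent elsewhere. Lowering the threshold for ``large'' makes the inspection more expensive and the recursion cheaper, and the two costs balance at exponent $\sqrt n$. The hard instances have about $\sqrt n$ nested scales, each with about $\sqrt n$ variables.

\medskip
\noindent{\bf Other related works.}
When the lower curvature $m$ is at most $M$, accelerated methods attain bounds of order $\sqrt{mM}\Delta/\rho^2$, up to logarithmic terms \cite{Kong,LOZ}. We study the opposite regime. The rates of the DC algorithm for the residual $\|v\|$ in \cite{AKZ,RPG} are polynomial in the smoothness constant of one of the two components. If only a Lipschitz gradient is assumed, polynomial dependence on $L$ is necessary, both in high dimension \cite{CDHS} and in the plane \cite{Vav,BM,HZ}. Kornowski and Shamir \cite{KS} proved that getting near an approximate stationary point of a nonsmooth Lipschitz function is intractable, with the whole objective behind the oracle. Papers \cite{KL,DY} give deterministic upper and lower bounds for the weaker Goldstein criterion. We are not aware of an earlier bound for \eqref{eq:prob} with general $h$ that is polylogarithmic in $L$, or of an earlier result excluding a bound polynomial in $(n,1/\rho,\log L)$.

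Several ingredients of our proofs have precedents. Requiring descent proportional to distance is Ekeland's idea \cite{Eke}, and it is used with slowly increasing slopes in the trapping methods of \cite{BM,HZ}. Probing before descending goes back to Aldous \cite{Ald}. Counting the scales at which a monotone quantity drops follows the quantitative stratification of Cheeger and Naber \cite{CN}, and the final trade-off resembles that of Kalai's simplex algorithm \cite{Kal}. The lower bound combines a hidden valley as in \cite{Vav}, the one-discovery-per-query argument used in \cite{CDHS}, and geometrically weighted levels, which also underlie the hardness of approximate equilibria in \cite{SV}.

\medskip
\noindent{\bf Basic definitions and notation.}
The norm $\|\cdot\|$ is Euclidean and $\B$ is its closed unit ball. For a linear subspace $E$, we write $P_E$ for the orthogonal projection onto $E$, $\B_E:=\B\cap E$, and $\vol_E$ for Lebesgue measure on $E$ (counting measure if $E=\{0\}$). The width of a compact set $C$ along a unit vector $e$ is $\max_{p,p'\in C}\inner{p-p'}{e}$. The indicator function and the normal cone of a convex set $X$ are $I_X$ and $N_X$. Finally, $\ell_f(u;z):=f(z)+\inner{\nabla f(z)}{u-z}$.

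\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec:main} states the method and all the results. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:norms} treats the $\ell_1$ and nuclear norms. Section~\ref{sec:end} lists what remains open.

\section{Multiscale search and the main results}\label{sec:main}

The first subsection presents the method and the two matching bounds. The second gives a simple method for two standard regularizers. The third relates the results to AC-FISTA.

\subsection{Multiscale search and its theoretical guarantees}

We impose the following conditions on \eqref{eq:prob}:
\begin{itemize}
\item[(A1)] $h$ is proper, closed and convex, and a point $y_0\in\cH:=\dom h$ with $\phi(y_0)-\phi_*\le\Delta<\infty$ is given;
\item[(A2)] there are scalars $R,G,L>0$ and $M\ge0$ such that $f$ is differentiable on an open set containing $\Omega:=\cH+R\B$ and, for all $u,z\in\Omega$,
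\begin{gather}
f(u)-\ell_f(u;z)\le\frac M2\|u-z\|^2,\label{eq:upper}\\
\|\nabla f(u)\|\le G,\qquad\|\nabla f(u)-\nabla f(z)\|\le L\|u-z\|.\nonumber
\end{gather}
\end{itemize}
A bound $G$ exists whenever $\cH$ is compact. Some such normalization is needed, because moving $L\|\cdot\|^2/2$ from $f$ to $h$ makes $M=0$ in every problem.

\begin{definition}
A pair $(y,v)$ is a $\rho$-approximate stationary point of \eqref{eq:prob} if $v\in\nabla f(y)+\partial h(y)$ and $\|v\|\le\rho$.
\end{definition}

An \emph{oracle call} returns $(f(u),\nabla f(u))$. A method knows $h$ and the constants above, and computations that do not involve $f$ are not counted.

We now define the quantities used by the method. Let $0<\rho<G$. Dividing $\phi$ and $\rho$ by a constant, we assume in the description and the analysis of the method that $3G+MR=1$. Set
\[
\gamma:=\frac{\rho}{4\sqrt n},\qquad S:=\max\Big\{1,\Big\lceil\log_2\frac{LR}{\gamma}\Big\rceil\Big\},\qquad r_j:=\frac{R}{3\cdot2^j},\qquad\gamma_j:=\Big(1+\frac jS\Big)\gamma.
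\]
Let $\delta$ be the largest integer power of $1/2$ not exceeding $\gamma/(16n^2S)$, and let $\kappa:=\delta^{-3\sqrt n}$. Note that $\delta<1/100$. The method works with the Lipschitz envelope of $h$:
\begin{equation}\label{eq:env}
\bar h(z):=\min_u\{h(u)+2G\|u-z\|\},\qquad\bar\phi:=f+\bar h.
\end{equation}
For a subspace $E$, a point $z$ is called \emph{$E$-stationary}, with certificate $v$, if
\[
v\in\nabla f(z)+\partial\bar h(z),\qquad\|P_Ev\|\le4\gamma\sqrt{\dim E}.
\]
During the $k$-th outer iteration we put $\psi:=\bar h+M\|\cdot-y_k\|^2/2$. The subgradients of $\psi$ near $y$, as seen from $E$, form the compact convex set
\[
C(E,y,r):=P_E\conv\{p\in\partial\psi(u):u\in y+3r\B_E\}.
\]
We measure the size of a nonempty compact convex set $C\subset E$ by
\[
\Psi_E(C):=(n/\delta^2)^{\dim E}\vol_E(C+\delta^2\B_E),\qquad\Psi(E,y,r):=\Psi_E(C(E,y,r)).
\]
These sets and sizes are determined without oracle calls.

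\hr
\noindent Multiscale search
\hr
\begin{itemize}
\item[0.] Set $k=0$;
\item[1.] compute $z=\text{SEARCH}(\R^n,y_k,0)$;
\item[2.] if $z$ is $\R^n$-stationary with certificate $v$, output $(z,v)$ and {\bf stop}; otherwise, let $y_{k+1}$ attain the minimum in \eqref{eq:env}, increase $k$ by one, and return to step 1.
\end{itemize}
\hr
\noindent SEARCH$(E,y,j)$, with $r:=r_j$
\hr
\begin{itemize}
\item[0.] If $j=S$, {\bf return} a minimizer of $\ell_f(\cdot;y)+\bar h+3\gamma\|\cdot-y\|$ over $y+r\B_E$;
\item[1.] (freeze) set $E'=E$; while $C(E,y,r)$ has width at most $\gamma$ along some unit vector $e\in E'$, declare $e$ \emph{frozen} and replace $E'$ by $E'\cap e^\perp$;
\item[2.] (probe) call a point $u\in y+2r\B_{E'}$ \emph{heavy} if
\[
\Psi(E',u,\delta^4r)>\Psi(E,y,r)/\kappa;
\]
choose a maximal set $\cN$ of heavy points at mutual distances at least $\delta r$, and let $z$ minimize $\bar\phi+\gamma_j\|\cdot-y\|$ over $\cN\cup\{y\}$;
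\item[3.] (descend) while $\bar\phi(z)>\bar\phi(y)-\gamma r$ and $z$ is not $E'$-stationary, replace $z$ by $\text{SEARCH}(E',z,j+1)$;
\item[4.] (release) if $\bar\phi(z)\le\bar\phi(y)-\gamma r$, {\bf return} $z$; otherwise, take a certificate $v$ of the $E'$-stationarity of $z$; if $|\inner ve|>4\gamma$ for some frozen $e$, {\bf return} $z-r\operatorname{sign}(\inner ve)e$, and if not, {\bf return} $z$.
\end{itemize}
\hr

Step 3 makes at most two recursive calls. Without step 2, the recursion tree could have about $2^S$ nodes, a number proportional to $L$. The probe ensures that second calls are rare along every branch.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ with the following property. If (A1) and (A2) hold and $0<\rho<G$, then multiscale search outputs a $\rho$-approximate stationary point after at most
\begin{equation}\label{eq:bound}
\Big(1+\frac{\Delta}{\rho R}\Big)\left[\frac{2n(G+MR)}{\rho}\,\log_2\Big(2+\frac{LR}{\rho}\Big)\right]^{c\sqrt n}
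\end{equation}
oracle calls.
\end{theorem}

The next result shows that the order of the exponent cannot be improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0\ge1$ with the following property. For all integers $J\ge1$, $K\ge\max\{8,J\}$ and $n\ge7J^2$, there are a function $h$ and a probability distribution on differentiable functions $f:\R^n\to\R$ such that:
\begin{itemize}
\item[(a)] $h$ is the sum of a diagonal convex quadratic and the indicator of a product of balls;
\item[(b)] every $f$ is concave, $\|\nabla f\|\le1$, $\nabla f$ is $K^{c_0J}$-Lipschitz, and $\phi(0)-\phi_*\le1$;
\item[(c)] any randomized method making fewer than $K^J$ oracle calls outputs a $K^{-c_0}$-approximate stationary point with probability at most $1/2$.
\end{itemize}
\end{theorem}

By Lemma~\ref{lem:env} below, statement (c) remains true with $\bar h$ in place of $h$. It therefore also holds for differences of two globally Lipschitz convex functions.

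Consider the instances with $M=G=R=\Delta=1$. Let $N(n,L,\rho)$ be the least number of oracle calls with which a randomized method finds a $\rho$-approximate stationary point of each of them with probability at least $2/3$.

\begin{corollary}\label{cor:tight}
If $n\ge7$, $\rho\le(2n)^{-c_0}$ and $1/\rho\le L\le2^{1/\rho}$, then $N=N(n,L,\rho)$ satisfies \eqref{eq:informal} with absolute constants. The same is true for deterministic methods, and for the DC class $M=0$.
\end{corollary}

\begin{proof}
In this range the proximal gradient method needs $\cO(L/\rho^2)=L^{\cO(1)}$ calls, and \eqref{eq:bound} is $\rho^{-\cO(\sqrt n)}$. For the lower bound, use Theorem~\ref{thm:lower} with
\[
K=\lfloor\rho^{-1/c_0}\rfloor\ge2n,\qquad J=\Big\lfloor\min\Big\{\sqrt{n/7},\ \frac{\log L}{\log(1/\rho)}\Big\}\Big\rfloor\ge1.
\]
Then $\rho\le K^{-c_0}$ and $K^{c_0J}\le L$, so $\log N\ge J\log K$.
\end{proof}

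\subsection{A simple method for the $\ell_1$ and nuclear norms}

Multiscale search is not meant for computation, since steps 1 and 2 require expensive operations on $h$. For two common regularizers, a much simpler method avoids $L$ altogether.

Let $\mu>0$. If $h=\mu\|\cdot\|_1$ on $\R^n$, let $|u|_0$ be the number of nonzero entries of $u$ and let $\bar n:=n$. If $h=\mu\|\cdot\|_*$ on $\R^{n_1\times n_2}$ with the Frobenius norm, let $|u|_0$ be the rank of $u$ and let $\bar n:=\min\{n_1,n_2\}$. Consider the iteration
\begin{equation}\label{eq:iht}
y_{k+1}\in\operatorname*{argmin}_u\Big\{\ell_f(u;y_k)+h(u)+\nu|u|_0+\frac M2\|u-y_k\|^2\Big\},\qquad\nu:=\frac{\rho^2}{16M\bar n}.
\end{equation}
It is computed by taking a proximal gradient step and deleting the entries (or singular values) of magnitude below $\sigma:=\sqrt{2\nu/M}$. This is iterative hard thresholding \cite{BD}, used here to find stationary points of the original objective $\phi$.

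\begin{theorem}\label{thm:norms}
Suppose that (A1) holds and that $f$ is differentiable and satisfies \eqref{eq:upper} everywhere, with $M>0$. Then \eqref{eq:iht} reaches a point with $\dist(0,\nabla f(y_k)+\partial h(y_k))\le\rho$ within
\[
\cO\Big(\sqrt{\bar n}\Big(1+\frac{M\Delta}{\rho^2}\Big)\Big)\qquad\text{and}\qquad\cO\Big(\sqrt{\bar n}\Big(1+\frac\mu\rho\Big)\Big(1+\frac{M\Delta}{\rho^2}\Big)\Big)
\]
iterations for the $\ell_1$ norm and the nuclear norm, respectively.
\end{theorem}

\subsection{Comparison with the AC-FISTA method of \cite{LM23}}

The convergence bound in Theorem 2.2 of \cite{LM23} involves the lower curvature $\bar m$ and the ratio $\tau_k$ of the average observed Lipschitz curvature to the stepsize parameter. In the experiments of \cite{LM23}, $\tau_k$ is small, and one might hope for an analysis in terms of upper curvatures only.

Theorem~\ref{thm:lower} shows that such an analysis cannot give a polynomial bound for general $h$, for AC-FISTA or for any other method. Its instances have compact domains and a resolvent of $\partial h$ in closed form, and all their observed upper curvatures are nonpositive. On the other hand, Theorem~\ref{thm:norms} gives a polynomial bound of this kind for the matrix completion objective of \cite{LM23} without its ball constraint, however sharp the concave part of the penalty is.

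\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Lemmas \ref{lem:env} and \ref{lem:correct} show that the method is correct. Lemmas \ref{lem:size} and \ref{lem:pack} bound the cost of one call of SEARCH. Lemmas \ref{lem:second} and \ref{lem:count} bound the number of calls.

\begin{lemma}\label{lem:env}
The minimum in \eqref{eq:env} is attained, and $\bar h$ is convex, $2G$-Lipschitz and at most $h$. Moreover, if $z\in\Omega$ and $u$ attains the minimum for $z$, then:
\begin{itemize}
\item[(a)] $\phi(u)\le\bar\phi(z)$;
\item[(b)] every $v\in\nabla f(z)+\partial\bar h(z)$ with $\|v\|<G$ belongs to $\nabla f(z)+\partial h(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $f$ is $G$-Lipschitz on the convex set $\Omega$. Hence $h\ge\phi_*-f(y_0)-G\|\cdot-y_0\|$, and the objective in \eqref{eq:env} is coercive. The first assertions follow. Statement (a) follows from $f(u)\le f(z)+G\|u-z\|$. In (b), the subgradient $p=v-\nabla f(z)$ has norm less than $2G$, and
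\[
h(u)\ge\bar h(u)\ge\bar h(z)+\inner p{u-z}=h(u)+2G\|u-z\|+\inner p{u-z}.
\]
This forces $u=z$. Thus $h(z)=\bar h(z)$, and $h\ge\bar h$ gives $p\in\partial h(z)$.
\end{proof}

Fix an outer iteration $k$. On $y_k+R\B$, the function $\bar\phi$ is $1$-Lipschitz, the subgradients of $\psi$ have norm at most one, and $q:=\bar\phi-\psi$ is concave by \eqref{eq:upper}. We call $y$ the \emph{center} and $j$ the \emph{depth} of the call $(E,y,j)$. The calls made in its step 3 are its \emph{children}.

\begin{lemma}\label{lem:correct}
Suppose that $y+3r_j\B\subset y_k+R\B$, and let $z$ be the output of the call $(E,y,j)$. Then:
\begin{itemize}
\item[(a)] $z\in y+2r_j\B_E$ and $\bar\phi(z)\le\bar\phi(y)-\gamma_j\|z-y\|$;
\item[(b)] $z$ is $E$-stationary or $\bar\phi(z)\le\bar\phi(y)-\gamma r_j$;
\item[(c)] the call has at most two children, and their centers lie in $y+r_j\B_{E'}$.
\end{itemize}
In particular, the hypothesis holds for every call made by the method.
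\end{lemma}

\begin{proof}
We use backward induction on $j$ and write $r=r_j$. If $j=S$, then $Lr\le\gamma$. Comparing $z$ with $y$ in step 0 gives
\[
\bar\phi(z)\le\bar\phi(y)-3\gamma\|z-y\|+\frac L2\|z-y\|^2\le\bar\phi(y)-2\gamma\|z-y\|.
\]
This proves (a), and also (b) if $\|z-y\|=r$. If $\|z-y\|<r$, optimality provides $p\in\partial\bar h(z)$ with $\|P_E(\nabla f(y)+p)\|\le3\gamma$. Then $\|P_E(\nabla f(z)+p)\|\le4\gamma$, so $z$ is $E$-stationary. (For $E=\{0\}$ every point is.)

Let $j<S$. The point chosen in step 2 lies in $y+2r\B_{E'}$ and satisfies the inequality in (a), because $y$ is a candidate. Any point satisfying that inequality and $\bar\phi(z)>\bar\phi(y)-\gamma r$ has $\|z-y\|<r$. Hence the induction hypothesis applies to each child. Since $\gamma_{j+1}\ge\gamma_j$, the output of the child again lies in $y+2r\B_{E'}$ and satisfies the inequality in (a). A child whose output is not $E'$-stationary lowers $\bar\phi$ by at least $\gamma r/2$. This proves (c).

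It remains to consider step 4 when $\bar\phi(z)>\bar\phi(y)-\gamma r$, so that $\|z-y\|<r$. The frozen vectors form an orthonormal basis of $E\cap(E')^\perp$. If $|\inner ve|\le4\gamma$ for all of them, then $z$ is $E$-stationary. Otherwise, changing the sign of $e$ if necessary, we have $\inner ve>4\gamma$ and the output is $z'=z-re\in y+2r\B_E$. Write $v=\nabla q(z)+p$ with $p\in\partial\psi(z)$, and take $p'\in\partial\psi(z')$. Both $P_Ep$ and $P_Ep'$ belong to $C(E,y,r)$, so $\inner{p'}e\ge\inner pe-\gamma$. Concavity of $q$ and convexity of $\psi$ give
\[
\bar\phi(z')\le\bar\phi(z)-r\inner{\nabla q(z)+p'}e\le\bar\phi(z)-3\gamma r.
\]
Since $\gamma_j\le2\gamma$, the point $z'$ satisfies (a) and (b).
\end{proof}

We call $\Psi(E,y,r_j)$ the \emph{size} of the call $(E,y,j)$.

\begin{lemma}\label{lem:size}
The following statements hold:
\begin{itemize}
\item[(a)] if $E'\subset E$ and $C\subset E$ is nonempty, compact and convex, then $\Psi_{E'}(P_{E'}C)\le\Psi_E(C)$;
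\item[(b)] the size of every call lies in $[1,\kappa^{\sqrt n}]$, and the size of a child is at most that of its parent.
\end{itemize}
\end{lemma}

\begin{proof}
(a) It suffices to treat $\dim E'=d-1$, where $d=\dim E$. Let $D=C+\delta^2\B_E$. The length of the fiber of $D$ over a point of $P_{E'}D$ is a nonnegative concave function with maximum at least $2\delta^2$. The region under its graph contains a cone of this height with base $P_{E'}D$. Therefore
\[
\vol_E(D)\ge\frac{2\delta^2}{d}\vol_{E'}(P_{E'}D)\ge\frac{\delta^2}{n}\vol_{E'}(P_{E'}C+\delta^2\B_{E'}).
\]
(b) The set $C(E,y,r_j)+\delta^2\B_E$ contains a cube of side $\delta^2/n$ and lies in a cube of side $4$. Thus the size is between $1$ and $(4n/\delta^2)^n\le\delta^{-3n}=\kappa^{\sqrt n}$. For a child with center $z$, Lemma~\ref{lem:correct}(c) gives $C(E',z,r_{j+1})\subset P_{E'}C(E,y,r_j)$. Now apply (a).
\end{proof}

The next lemma is the main geometric estimate. Its bound contains no factor of the form $2^n$.

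\begin{lemma}\label{lem:pack}
The set $\cN$ in step 2 has at most $4\kappa^2$ points.
\end{lemma}

\begin{proof}
We may assume $d:=\dim E'\ge1$. In this proof, balls and volumes are taken in $E'$. Let $C':=P_{E'}C(E,y,r)$. By step 1, its width along every unit vector of $E'$ exceeds $\gamma$. The distance from the centroid of a $d$-dimensional convex body to a supporting hyperplane is at least $1/(d+1)$ times the corresponding width \cite[Section 2.3]{Sch}. Hence $C'$ contains a ball of radius $\gamma/(2n)$. Dilating $C'$ about the center of this ball, we obtain
\begin{equation}\label{eq:fat}
\vol(C'+2\delta\B)\le(1+4n\delta/\gamma)^n\vol(C')\le2\vol(C').
\end{equation}

For $u\in\cN$, let $C_u:=C(E',u,\delta^4r)\subset C'$ and $w(t):=\vol(C_u+t\B)$. By Steiner's formula \cite[Chapter 4]{Sch}, $w$ is a polynomial in $t\ge0$ with nonnegative coefficients. The Cauchy--Schwarz inequality then gives $w(\delta^2)^2\le w(\delta)w(\delta^3)$. Since $u$ is heavy, Lemma~\ref{lem:size}(a) yields $w(\delta^2)\ge\vol(C')/\kappa$. By \eqref{eq:fat}, $w(\delta)\le2\vol(C')$. Consequently the set
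\[
D_u:=C_u+\delta^3\B+\frac{\delta}{2r}(u-y)\ \subset\ C'+2\delta\B
\]
has volume $w(\delta^3)\ge\vol(C')/(2\kappa^2)$.

In view of \eqref{eq:fat}, it remains to show that the sets $D_u$ are disjoint. Let $u,u'\in\cN$ be distinct and let $e=(u-u')/\|u-u'\|\in E'$. Suppose that $p$ and $p'$ are subgradients of $\psi$ at points within $3\delta^4r$ of $u$ and $u'$, respectively. Monotonicity of $\partial\psi$ and $\|p-p'\|\le2$ give $\inner{p-p'}{u-u'}\ge-12\delta^4r$. Hence $\inner{p-p'}e\ge-12\delta^3$. This inequality is preserved by convex combinations and by $P_{E'}$. For $a\in D_u$ and $a'\in D_{u'}$, it follows that
\[
\inner{a-a'}e\ge-12\delta^3-2\delta^3+\delta^2/2>0.\qedhere
\]
\end{proof}

Define the integer $b$ by $2^{-b}=\delta^4$. We now show that entering a second child reduces the size by the factor $\kappa$ within $b$ generations.

\begin{lemma}\label{lem:second}
Suppose that the call $(E,y,j)$ has a second child, and that $(\tilde E,\tilde y,j+b)$ is a descendant of that child. Then $\Psi(\tilde E,\tilde y,r_{j+b})\le\Psi(E,y,r_j)/\kappa$.
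\end{lemma}

\begin{proof}
Let $E'$ and $\cN$ be those of the call $(E,y,j)$, let $z$ be the point chosen in its step 2, and write $r=r_j$. By Lemma~\ref{lem:correct}(c), $\tilde y\in y+2r\B_{E'}$. Since $\tilde E\subset E'$, Lemma~\ref{lem:size}(a) gives $\Psi(\tilde E,\tilde y,\delta^4r)\le\Psi(E',\tilde y,\delta^4r)$. It is thus enough to prove that $\tilde y$ is not heavy.

The point $\tilde y$ is reached from $z$ by a sequence of moves, each of which is a completed call or a probe of depth at least $j+1$. Every such move lowers $\bar\phi$ by at least $\gamma_{j+1}$ times its length. The first move is the first child, whose output is not $E'$-stationary. By Lemma~\ref{lem:correct}, the decrease $D:=\bar\phi(z)-\bar\phi(\tilde y)$ therefore satisfies
\[
D\ge\gamma_{j+1}\|\tilde y-z\|,\qquad D\ge\gamma r/2.
\]
For $\Phi:=\bar\phi+\gamma_j\|\cdot-y\|$, these inequalities imply
\[
\Phi(z)-\Phi(\tilde y)\ge\Big(1-\frac{\gamma_j}{\gamma_{j+1}}\Big)D\ge\frac{\gamma r}{4S}\ge4\delta r.
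\]
If $\tilde y$ were heavy, maximality of $\cN$ would give $u\in\cN$ within $\delta r$ of $\tilde y$. Since $\Phi$ is $2$-Lipschitz, we would have $\Phi(z)\le\Phi(u)\le\Phi(\tilde y)+2\delta r$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
An outer iteration makes at most $\delta^{-5\sqrt n-6}$ calls of SEARCH.
\end{lemma}

\begin{proof}
Encode a call by the word over $\{1,2\}$ that records which child is entered at each generation. Its length is at most $S$. Scan the word from the left. At the first letter $2$, open a window of $b$ letters starting there, truncated at the end of the word. Resume the scan after the window, and repeat. Every letter outside the windows is $1$.

By Lemma~\ref{lem:second}, each complete window reduces the size by the factor $\kappa$. By Lemma~\ref{lem:size}(b), there are at most $\sqrt n$ complete windows, and hence at most $\sqrt n+1$ windows. A word is determined by its length and by the positions and contents of its windows. The number of words is therefore at most $(S+1)[(S+1)2^b]^{\sqrt n+1}$. Finally, $S+1\le\delta^{-1}$ and $2^b=\delta^{-4}$.
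\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}:}
The output satisfies $\|v\|\le4\gamma\sqrt n=\rho<G$, so it is a $\rho$-approximate stationary point by Lemma~\ref{lem:env}(b). If iteration $k$ does not stop, Lemmas \ref{lem:env}(a) and \ref{lem:correct}(b) give $\phi(y_{k+1})\le\phi(y_k)-\gamma R/3$. Hence there are at most $1+12\sqrt n\Delta/(\rho R)$ outer iterations.

Apart from the work inside its children, a call of SEARCH queries $f$ at $y$, on $\cN$, and at no more than three other points. By Lemma~\ref{lem:pack}, this amounts to at most $4\kappa^2+4\le\delta^{-6\sqrt n-1}$ oracle calls. By Lemma~\ref{lem:count}, an outer iteration thus makes at most $\delta^{-18\sqrt n}$ oracle calls. In the original scaling,
\[
\delta^{-1}\le128\,n^{5/2}S\,\frac{3G+MR}{\rho},\qquad S\le3+\log_2n+\log_2\Big(2+\frac{LR}\rho\Big).
\]
The bracket in \eqref{eq:bound} is at least $2n$, so $\delta^{-1}$ is bounded by a fixed power of it. \qed

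\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The hard function contains a narrow valley with $K$ stages. Passing stage $i$ requires a hidden point $a_i$. To learn $a_i$, a method has to solve an independent copy of the same problem at a smaller scale. All $K$ copies use the same variables. Each new scale therefore multiplies the work by $K$ and adds only $\cO(J)$ variables.

Fix $J$ and $K$, and set
\[
d:=2J+1,\qquad T:=4K+1,\qquad\lambda:=\frac1{30T},\qquad\varepsilon:=\lambda^4.
\]
Let $\vartheta(t):=t-\sin(2\pi t)/(2\pi)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is of class $C^2$, $0\le\vartheta'\le2$, and $\vartheta\le\vartheta'$ on $[0,1/2]$ by convexity. Define $\chi$ and $\tau$ by $\chi(0)=\tau(0)=0$ and
\[
\chi'(t)=1-\vartheta(t-1),\qquad\tau'(t)=\vartheta(t+1)-\vartheta(t-T).
\]
Thus $\chi(t)=t$ for $t\le1$ and $\chi(t)=3/2$ for $t\ge2$. Also, $\tau(t)=t$ on $[0,T]$ and $-1\le\tau\le T+1$. For $z\in\R^d$, define a wide well and a narrow well by
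\[
V(z):=\chi(\|z\|^2/4),\qquad W(z):=\chi(2K^2\|z\|^2).
\]
The stages are scheduled by the functions
\begin{align*}
\omega_i(s)&:=\vartheta(s-4i+4)-\vartheta(s-4i+1),&&1\le i\le K+1,\\
\beta_i(s)&:=\vartheta(s-4i+3)-\vartheta(s-4i-2),&&1\le i\le K,
\end{align*}
where the second term is omitted in $\omega_{K+1}$ and in $\beta_K$. On the four unit intervals that make up $[4i-4,4i]$, in this order, $\omega_i$ rises, $\beta_i$ rises, $\beta_{i-1}$ falls (if $i>1$), and $\omega_i$ falls. At most one of these functions varies at a time.

We now define a \emph{gadget} $F(\xi,o)$ of height $k$ with \emph{target} $a\in\B\subset\R^d$. Its variables are an output $o\in\R^d$ and a vector $\xi$ divided into levels $0,\ldots,k-1$. Each level has three \emph{blocks}: a clock in $\R$ and two registers in $\R^d$. The gadget of height $0$ is $F(o):=V(o-a)$.

For $k\ge1$, take gadgets $F_1,\ldots,F_K$ of height $k-1$ with targets $a_1,\ldots,a_K$. Write $\xi=(s,z^0,z^1,\xi')$, where $(s,z^0,z^1)$ is level $0$ and $\xi'$ holds the deeper levels. Let $z_i$ stand for the register $z^{i\bmod2}$. Put
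\[
\Gamma_i:=F_i(\xi',z_i)+V(z_{i-1}-a_{i-1})\quad(1\le i\le K),\qquad\Gamma_{K+1}:=V(o-a),
\]
omitting the second term in $\Gamma_1$. With $W_i:=W(z_i-a_i)$, define
\begin{equation}\label{eq:gadget}
Q:=8T\sum_{i=1}^K\beta_i(s)W_i+\lambda\sum_{i=1}^{K+1}\omega_i(s)\Gamma_i,\qquad F:=\tau(s)+\chi\big(Q-2\tau(s)\big).
\end{equation}
By induction, every gadget is of class $C^2$ and is locally independent of any block whose norm exceeds $T+1$. Moreover, $\nabla_oF$ is always a nonnegative multiple of $o-a$.

\begin{lemma}\label{lem:deriv}
There is $P=K^{\cO(1)}$ such that the following statements hold everywhere for every gadget of height at most $J$:
\begin{itemize}
\item[(a)] $|F|\le2T$ and $\lambda|\Gamma_i|\le0.1$;
\item[(b)] if $\alpha$ and $\alpha'$ are blocks of levels $j$ and $j'$, then $\|\nabla_\alpha F\|\le P\lambda^j$ and $\|\nabla^2_{\alpha\alpha'}F\|\le P\lambda^{\max\{j,j'\}}$ in operator norm.
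\end{itemize}
\end{lemma}

\begin{proof}
(a) If $|F_i|\le2T$, then $|\Gamma_i|\le3T$, so $\lambda|\Gamma_i|\le0.1$ and $Q\ge-0.1$. The inequalities $\min\{t,1\}\le\chi(t)\le3/2$ then give $|F|\le T+3\le2T$.

(b) Count $o$ as a block of level $0$. Let $A_k$ and $B_k$ be the best constants in the two inequalities for height $k$, so that $A_0,B_0=\cO(1)$. A block of $\xi'$ has level one higher in $F$ than in $F_i$. Hence $\lambda F_i$ satisfies both inequalities, with constants $A_{k-1}$ and $B_{k-1}$, for the levels of $F$. Its gradient in $z_i$ is at most $\lambda A_{k-1}$.

At any $s$, at most one of the terms $\lambda\omega_iF_i$ contributes to $Q$ and its first two derivatives. The other terms of $Q$ involve only level $0$ and have first and second derivatives of size $K^{\cO(1)}$. Since $\omega_i$ and $\chi'$ take values in $[0,1]$, and $\omega_i'$, $\omega_i''$ and $\chi''$ are bounded by absolute constants, the chain rule gives
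\[
A_k\le\max\{A_{k-1},\ \lambda A_{k-1}+K^{\cO(1)}\},\qquad B_k\le B_{k-1}+K^{\cO(1)}(1+A_{k-1})^2.
\]
The first recursion bounds $A_k$ by $K^{\cO(1)}$ uniformly in $k$. The second then gives $B_k=K^{\cO(1)}$, because $k\le J\le K$.
\end{proof}

The feasible set $X_\alpha$ of a block $\alpha$ is $[0,T]$ for a clock and $\B$ for a register. Call $(\xi,o)$ \emph{critical} if $o\in\B$ and every block $\alpha$ of $\xi$, of level $j$ say, is feasible and satisfies
\begin{equation}\label{eq:crit}
\dist\big(0,\nabla_\alpha F+N_{X_\alpha}(\xi_\alpha)\big)\le\varepsilon\lambda^j.
\end{equation}
We say that $\xi$ \emph{hits} $a_i$ if $\|z_i-a_i\|\le1/K$. The same term applies to the targets of the deeper gadgets, each with its own register.

\begin{lemma}\label{lem:crit}
At a critical point, $\nabla_oF=t(o-a)$ with $t\ge\lambda/2$. If the height is positive, then $\xi$ also hits $a_K$.
\end{lemma}

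\begin{proof}
We use induction on the height. For height $0$ we have $t=1/2$, since $\|o-a\|\le2$. For positive height, let $\theta:=\chi'(Q-2s)\in[0,1]$, so that
\[
\partial_sF=1+\theta(\partial_sQ-2),\qquad|\partial_sQ|\le24T.
\]
If $s=0$, then $Q=0$ and $\theta=1$. If $s>0$, then \eqref{eq:crit} gives $\partial_sF\le\varepsilon$, that is,
\begin{equation}\label{eq:clock}
\theta(2-\partial_sQ)\ge1-\varepsilon.
\end{equation}
In both cases $\theta\ge1/(32T)$. In particular, $Q<2s+2\le2T+2$.

We claim that
\begin{equation}\label{eq:settled}
\beta_i(s)>0\quad\Longrightarrow\quad\|z_i-a_i\|\le4\lambda^2\ \text{ and }\ 8TW_i\le0.1.
\end{equation}
The second conclusion follows from the first, since $W_i\le2K^2\|z_i-a_i\|^2$. When $\beta_i(s)>0$, the register $z_i$ enters $Q$ only through $W_i$, $F_i(\xi',z_i)$ and $V(z_i-a_i)$. Each has a gradient in $z_i$ that is a nonnegative multiple of $z_i-a_i$. Thus $\nabla_{z_i}F=t_i(z_i-a_i)$ with $t_i\ge0$. Every vector in $N_\B(z_i)$ has a nonnegative inner product with $z_i-a_i$, so \eqref{eq:crit} gives $t_i\|z_i-a_i\|\le\varepsilon$. It therefore suffices to show that $t_i\ge\lambda^2/4$. There are three cases.

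First, let $\beta_i(s)\ge1/2$. Then $4TW_i\le Q+0.1<4T$, so $W_i<1$ and $\nabla W_i=4K^2(z_i-a_i)$. Hence $t_i\ge16\theta TK^2\ge1$.

Second, let $\beta_i$ be falling. Then $i<K$ and $\omega_{i+1}(s)=1$. The term $V(z_i-a_i)$ in $\Gamma_{i+1}$ gives $t_i\ge\theta\lambda/2\ge\lambda^2/4$.

Third, let $\beta_i$ be rising with $\beta_i(s)<1/2$. Then $s>1$ and $\omega_i(s)=1$. By \eqref{eq:clock},
\[
8T\beta_iW_i\le8T\beta_i'W_i=\partial_sQ<2.
\]
The only other narrow well that can be present has weight $\beta_{i-1}(s)=1$, and it is covered by the first case. Thus $Q\le2.2$, which gives $Q-2s<1$ and $\theta=1$. It follows that $\nabla_{\xi'}F=\lambda\nabla_{\xi'}F_i$, and so $(\xi',z_i)$ is critical for $F_i$. The induction hypothesis yields $t_i\ge\lambda^2/2$. This proves \eqref{eq:settled}.

At most two of the $\beta_i(s)$ are positive, and $\beta_i'(s)=0$ whenever $\beta_i(s)=0$. Hence \eqref{eq:settled} and Lemma~\ref{lem:deriv}(a) give $Q\le0.3$ and $|\partial_sQ|\le0.2$. Therefore $\theta=1$ and $\partial_sF\le-0.8$. This is compatible with \eqref{eq:crit} only if $s=T$. There $\beta_K=\omega_{K+1}=1$, so $\xi$ hits $a_K$ and $\nabla_oF=\lambda(o-a)/2$.
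\end{proof}

The \emph{list} of a gadget is the concatenation of the lists of $F_1,\ldots,F_K$, followed by its own target $a$. For height $0$, it consists of $a$ alone. The entries other than the last are called \emph{keys}. A gadget is determined by its list. For height $J$ it has $N:=K+\cdots+K^J\le2K^J$ keys, and the last key is $a_K$.

\begin{lemma}\label{lem:hide}
Let $t\ge1$, and consider two gadgets of the same height whose lists agree in the first $t$ entries. Suppose that, in both of them, $\xi$ hits no key in position $t$ or later. Then the gadgets coincide near $(\xi,o)$ for every $o$. The point $\xi$ need not be feasible.
\end{lemma}

\begin{proof}
We use induction on the height. There is nothing to prove if the lists are equal, as is the case for height $0$. Otherwise position $t$ belongs to the list of some $F_i$. Then none of $a_i,\ldots,a_K$ is hit, so $W_i=\cdots=W_K=3/2$ near $\xi$ in both gadgets.

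If $s>4i-2$, then one of $\beta_i(s),\ldots,\beta_K(s)$ equals one. Hence $Q-2\tau(s)\ge12T-0.1-2(T+1)>2$, and both gadgets locally equal $\tau(s)+3/2$.

If $s\le4i-2$, then only $\Gamma_1,\ldots,\Gamma_i$ can occur near $\xi$. The functions $F_l$ and points $a_l$ with $l<i$ are common to the two gadgets. The two versions of $F_i$ coincide locally by the induction hypothesis.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}:}
Take a gadget of height $J$ with $a=0$ and with keys drawn independently and uniformly from $\B$. The vector $\xi$ has $J(4J+3)\le n$ coordinates. Any remaining coordinates are ignored by $f$ and constrained to zero by $h$. Write $j(\alpha)$ for the level of a block $\alpha$, and change variables to $x_\alpha:=\lambda^{j(\alpha)}\xi_\alpha$. Let $\tilde F(x):=F(\xi,0)$ and $\cH:=\prod_\alpha\lambda^{j(\alpha)}X_\alpha$.

Let $\eta(u)$ be the Huber function, equal to $\|u\|^2/2$ for $\|u\|\le2T$ and to $2T\|u\|-2T^2$ otherwise. Define
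\[
g(x):=3JP\sum_\alpha\lambda^{j(\alpha)}\eta\big(\lambda^{-j(\alpha)}x_\alpha\big),\qquad f:=\tilde F-g,\qquad h:=g+I_\cH.
\]
The function $h$ does not depend on the keys, and (a) holds because $g$ is quadratic on $\cH$.

We next prove (b). Call a block active if $\|\xi_\alpha\|<2T$. The function $\tilde F$ is locally independent of the other blocks. By Lemma~\ref{lem:deriv}(b), for blocks of levels $j$ and $j'$,
\[
\|\nabla^2_{\alpha\alpha'}\tilde F\|\le P\lambda^{-\min\{j,j'\}}\le P\lambda^{-(j+j')/2}.
\]
There are $3J$ blocks, so the Cauchy--Schwarz inequality gives
\[
|\inner u{\nabla^2\tilde F(x)u}|\le3JP\sum_{\alpha\text{ active}}\lambda^{-j(\alpha)}\|u_\alpha\|^2\le\inner u{\nabla^2g(x)u}
\]
for all $u$ and almost all $x$. Since $\nabla f$ is locally Lipschitz, it follows that $f$ is concave and that $\nabla f$ is $6JP\lambda^{-J}$-Lipschitz. This constant is $K^{\cO(J)}$. Each block of $\nabla f$ has norm at most $P+6JPT$, and $\phi(0)-\phi_*\le4T$. Dividing $f$ and $h$ by a common factor $K^{\cO(1)}$ proves (b) for $c_0$ large enough.

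Before this division, $\nabla f+\partial h=\nabla\tilde F+N_\cH$. An $\varepsilon$-approximate stationary point thus satisfies \eqref{eq:crit}, and it hits the $N$-th key by Lemma~\ref{lem:crit}. After the division, the same holds for every $K^{-c_0}$-approximate stationary point, if $c_0$ is large enough.

To prove (c), we may fix the random choices of the method. Regard its output as one more query, so that there are at most $K^J\le N$ queries. Call the $t$-th query \emph{lucky} if it hits a key in position $t$ or later. Consider two lists that agree in the first $t-1$ keys and for which none of the first $t-1$ queries is lucky. By Lemma~\ref{lem:hide} and induction, these queries and their answers are the same for both lists, and hence so is the $t$-th query.

Thus, on the event that no earlier query is lucky, the $t$-th query is determined by the first $t-1$ keys. Each remaining key is independent of those, and it lies within $1/K$ of a given point with probability at most $K^{-d}$. So the probability that the first lucky query is the $t$-th one is at most $NK^{-d}$. The probability that some query is lucky is at most $N^2K^{-d}\le4/K\le1/2$. If no query is lucky, the output does not hit the $N$-th key. \qed

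\section{Proof of Theorem \ref{thm:norms}}\label{sec:norms}

Fix $k\ge1$, and write $y=y_k$ and $g=\nabla f(y)$. The nonzero entries (or singular values) of $y$ have magnitude at least $\sigma=\rho/(M\sqrt{8\bar n})$. Define
\[
\mathcal M(u):=\inner g{u-y}+h(u)-h(y)+\nu(|u|_0-|y|_0)+\frac M2\|u-y\|^2.
\]
By \eqref{eq:upper} and \eqref{eq:iht}, the iteration lowers $\phi+\nu|\cdot|_0$ by at least $-\mathcal M(u)$ for every $u$. The total decrease over all iterations is at most $\Delta+\nu\bar n=\Delta+\rho^2/(16M)$. Let $v$ be the element of least norm in $g+\partial h(y)$, and suppose that $\|v\|>\rho$. We exhibit a point $u$ with $\mathcal M(u)$ sufficiently negative.

For the $\ell_1$ norm, let $E$ be the space of vectors supported on the support of $y$, and let $w=\operatorname{sign}(y)$. For the nuclear norm, take a reduced singular value decomposition $y=U\Sigma V^\top$, and let $E=\{Z:(I-UU^\top)Z(I-VV^\top)=0\}$ and $w=UV^\top$. In both cases, $\partial h(y)$ consists of the vectors $\mu(w+w')$ with $w'\in E^\perp$ of dual norm at most one. Hence $v=v_1+v_2$, where $v_1=P_Eg+\mu w$ and $v_2$ is the soft thresholding of $P_{E^\perp}g$ at level $\mu$.

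Suppose first that $\|v_2\|\ge\|v\|/2$. We have $\inner g{v_2}=\|v_2\|^2+h(v_2)$ and $h(y-v_2/M)=h(y)+h(v_2)/M$. Therefore
\[
\mathcal M(y-v_2/M)\le-\frac{\|v_2\|^2}{2M}+\nu\bar n\le-\frac{\rho^2}{16M}.
\]

Otherwise $\|v_1\|\ge\|v\|/2$. Let $Z=-tv_1/\|v_1\|$ with $0<t\le\sigma$. For the $\ell_1$ norm, take $t=\sigma$. No entry of $y+Z$ crosses zero and the support does not grow, so
\[
\mathcal M(y+Z)\le-\sigma\|v_1\|+M\sigma^2/2\le-\sigma\rho/4.
\]

For the nuclear norm, put
\[
A=U\Sigma^{1/2},\quad B=V\Sigma^{1/2},\quad A'=ZV\Sigma^{-1/2},\quad B'=(I-VV^\top)Z^\top U\Sigma^{-1/2}.
\]
The matrix $u=(A+A')(B+B')^\top=y+Z+A'B'^\top$ has rank at most that of $y$. Since $\|A'\|^2+\|B'\|^2\le t^2/\sigma$, we have $\|A'B'^\top\|_*\le t^2/(2\sigma)$, $\|u-y\|\le3t/2$, and
\[
\|u\|_*\le\frac{\|A+A'\|^2+\|B+B'\|^2}2\le\|y\|_*+\inner wZ+\frac{t^2}{2\sigma}.
\]
The operator norm of $g$ is at most $\mu+\|v\|$, and $9M\sigma/4\le\|v\|$. Combining these bounds gives
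\[
\mathcal M(u)\le-\frac{t\|v\|}2+\frac{(\mu+\|v\|)t^2}{\sigma}.
\]
The choice $t=\sigma\|v\|/(4\mu+4\|v\|)$ yields $\mathcal M(u)\le-\sigma\rho^2/(16\mu+16\rho)$.

Dividing the total decrease by the smallest of the relevant decreases proves both bounds. \qed

\section{Concluding remarks}\label{sec:end}

A bound on the upper curvature makes the complexity of \eqref{eq:prob} polylogarithmic in the Lipschitz constant of $\nabla f$, for every convex $h$ and in every fixed dimension. The cost is an exponent of order $\sqrt n$ on $1/\rho$, and this order is necessary even for randomized methods on DC problems. For the $\ell_1$ and nuclear norms, the cost is only polynomial.

Three questions remain open. First, Theorem~\ref{thm:upper} counts only evaluations of $f$ and $\nabla f$, and we have not proved a similar bound on resolvent evaluations or on running time. Second, the bounds match only up to a constant factor in the exponent, and Corollary~\ref{cor:tight} does not cover $L>2^{1/\rho}$. Third, it would be useful to characterize the functions $h$ that admit a polynomial bound free of $L$, as in Theorem~\ref{thm:norms}.

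\begin{thebibliography}{99}

\bibitem{AKZ} H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). {\em J. Optim. Theory Appl.}, 202, 2024.

\bibitem{Ald} D.~Aldous. Minimization algorithms and random walk on the $d$-cube. {\em Ann. Probab.}, 11, 1983.

\bibitem{BD} T.~Blumensath and M.~E. Davies. Iterative thresholding for sparse approximations. {\em J. Fourier Anal. Appl.}, 14, 2008.

\bibitem{BM} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. In {\em Conference on Learning Theory}, 2020.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. {\em Math. Program.}, 184, 2020.

\bibitem{CN} J.~Cheeger and A.~Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. {\em Invent. Math.}, 191, 2013.

\bibitem{DY} Y.~Ding and Y.~Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

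\bibitem{Eke} I.~Ekeland. On the variational principle. {\em J. Math. Anal. Appl.}, 47, 1974.

\bibitem{HZ} A.~Hollender and M.~Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

\bibitem{Kal} G.~Kalai. A subexponential randomized simplex algorithm. In {\em ACM Symposium on Theory of Computing}, 1992.

\bibitem{KL} S.~Kong and A.~S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652, 2022.

\bibitem{Kong} W.~Kong. Complexity-optimal and parameter-free first-order methods for finding stationary points of composite optimization problems. arXiv:2205.13055, 2022.

\bibitem{KS} G.~Kornowski and O.~Shamir. Oracle complexity in nonsmooth nonconvex optimization. {\em J. Mach. Learn. Res.}, 23, 2022.

\bibitem{LOZ} G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

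\bibitem{LM21} J.~Liang and R.~D.~C. Monteiro. An average curvature accelerated composite gradient method for nonconvex smooth composite optimization problems. {\em SIAM J. Optim.}, 31(1):217--243, 2021.

\bibitem{LM23} J.~Liang and R.~D.~C. Monteiro. Average curvature FISTA for nonconvex smooth composite optimization problems. arXiv:2105.06436, 2021, revised 2023.

\bibitem{RPG} T.~Rotaru, P.~Patrinos, and F.~Glineur. Improved convergence rates for the difference-of-convex algorithm. arXiv:2403.16864, 2024.

\bibitem{Sch} R.~Schneider. {\em Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem{SV} A.~Skopalik and B.~V\"ocking. Inapproximability of pure Nash equilibria. In {\em ACM Symposium on Theory of Computing}, 2008.

\bibitem{Vav} S.~A. Vavasis. Black-box complexity of local minimization. {\em SIAM J. Optim.}, 3, 1993.

\end{thebibliography}
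\end{document}
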